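# Ergodicity of the Gaussian Ensembles: From Energy Correlations to Field Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Gaussian orthogonal, unitary and symplectic ensembles in the bulk of the spectrum and in the limit of infinite dimension. For every square-integrable function of the local Green functions, we bound the autocorrelation function in an external field by an explicit transform of the autocorrelation function in energy. The bound is asymptotically attained. It yields ergodicity for all these observables (in the symplectic case, for those involving a single field value). For bounded single-field observables that are smooth or confined to an energy window, we determine the coefficient of the inverse-square decay in the unitary ensemble, and the eigenvector contribution to it in the other two. The proof uses a measure-preserving flow that shifts the spectrum by one mean level spacing.

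---

A measurement on a chaotic quantum system produces averages over energy or over an external field for one Hamiltonian. Random-matrix theory produces averages over many Hamiltonians. The theory is ergodic when the two agree. The autocorrelation function of the observable determines how long the averaging interval has to be.

Pandey [1] studied this question for spectral fluctuations. Pluhař and Weidenmüller [2] considered general correlation functions in the unitary ensemble. An asymptotic evaluation of supersymmetry integrals led them to inverse-square decay in energy and in magnetic field, with unspecified coefficients. They expected their proof to extend to the other two ensembles and later treated the orthogonal one [3]. For the levels alone, decorrelation in energy is now known for every Dyson index [4], the limiting Dyson dynamics is known to be ergodic in the unitary case [5], and parametric density correlations have been computed [6]. Cipolloni, Erdős and Schröder [7] proved ergodicity of gap statistics for the much larger class of Wigner matrices. Their field intervals exceed the correlation scale by a factor $N^{1/2-a}$, where $N$ is the dimension and $a$ is small.

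In this Letter we work on the correlation scale itself and admit observables that depend on the eigenvectors. We show that one inequality, valid in all three symmetry classes and without any regularity of the observable, reduces the field problem to the energy problem. We then compute the coefficient left open in [2].

The inequality comes from a flow that pumps one level through the spectrum. The argument is in the spirit of Lieb, Schultz and Mattis and of Oshikawa [8]. The flow is related to the rank-one perturbations behind the bead process and to the Toda flow [9]. For the energy problem we adapt a variance inequality of Anari, Liu, Oveis Gharan and Vinzant [10]. For the coefficient we project onto conserved quantities, as is done for lattice gases [11], and use Feynman's single-mode estimate [12].

Let $\beta=1,2,4$ refer to real, complex and quaternion matrices. Quaternions are represented by complex $2\times2$ matrices. In that case tr is half the complex trace, and a Kramers doublet counts as one level. We write $A\cdot B=\operatorname{Re}\operatorname{tr}A^*B$ and $|A|^2=A\cdot A$. The ensemble average is $\mathbf E$, with norms $\|\cdot\|_q$ and scalar product $\langle\cdot,\cdot\rangle$. The sign $\lesssim$ omits a constant factor. A vector $v$ is *standard* if its density is proportional to $\exp(-\beta|v|^2/2)$. For Hermitian $B$ we then have

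$$
\mathbf E\,B\cdot(vv^*-1)=0,\qquad \mathbf E\,[B\cdot(vv^*-1)]^2=\frac2\beta|B|^2 . \tag{1}
$$

Let $H,H',V$ be independent Hermitian $N\times N$ matrices with density proportional to $\exp(-\beta N\operatorname{tr}H^2/4)$. Fix $E\in(-2,2)$. The level density there is $\rho=\sqrt{4-E^2}/(2\pi)$, and the mean spacing is $d=1/(N\rho)$. At field $b$, and for fixed field offsets $b_1,\dots,b_J$, the local Green functions are

$$
g_j(\zeta)=w^*\Bigl[H\cos\frac b{\sqrt N}+H'\sin\frac b{\sqrt N}+\frac{b_j}{\sqrt N}V-E-d\zeta\Bigr]^{-1}w,\qquad \operatorname{Im}\zeta>0. \tag{2}
$$

At the two fields $\pm b$ this is the model of [2], normalized so that the level density does not depend on $b$. For $\beta=1,4$ the field is a parameter that preserves the symmetry class. The matrix $w$ describes a fixed number $m$ of channels. We take the columns of $\sqrt N\,w$ to be independent standard vectors. Since $w^*w\to1$ and the ensemble is invariant, fixed orthonormal channels give the same limits. The *single-field case* is $J=1$, $b_1=0$.

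We rely on two known facts. The first is the local law [13, Theorem 1.1 and Remark 1.3]: there is $\eta_0>0$ such that, for $|\operatorname{Re}z|\le2$, $0<\operatorname{Im}z\le\eta_0$ and each $q$,

$$
\|N^{-1}\operatorname{tr}(H-z)^{-1}-m_{\rm sc}(z)\|_q\lesssim (N\operatorname{Im}z)^{-1},
$$

where $m_{\rm sc}$ is the Stieltjes transform of the semicircle. Thus the number of levels in a bulk interval of length $d$ has bounded moments. The Hamiltonian in Eq. (2) is a member of the ensemble multiplied by $1+O(1/N)$. Gaussian integration over $w$ therefore gives, locally uniformly in $\zeta$,

$$
\limsup_N\|g_j(\zeta)+E/2-i\pi\rho\|_q\lesssim(\operatorname{Im}\zeta)^{-1/2}+(\operatorname{Im}\zeta)^{-1}. \tag{3}
$$

In particular, $g=(g_1,\dots,g_J)$ is tight for locally uniform convergence.

The second fact concerns the eigenvalues $E+dx_k$ of $H$. The $x_k$ converge to the stationary process $\mathrm{Sine}_\beta$ of unit density, whose number variance on an interval of length $M\ge2$ is $O(\log M)$ [14]. With eigenvectors $\psi_k$, the *marks* $\xi_k=\sqrt N\,w^*\psi_k$ are independent standard vectors, independent of $H$. In the single-field case $g$ converges jointly with the marked levels to

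$$
g(\zeta)=-\frac E2+\rho\lim_{M\to\infty}\sum_{|x_k|\le M}\frac{\xi_k\xi_k^*}{x_k-\zeta}. \tag{4}
$$

Indeed, poles and residues determine a Herglotz function up to an affine term, and Eq. (3) fixes that term; compare [15].

To define the autocorrelation function, let $L$ be the Ornstein–Uhlenbeck number operator in the variable $H$, divided by $N\rho^2$. Its quadratic form is

$$
\langle P,LP\rangle=\frac2\beta d^2\,\mathbf E|\nabla_HP|^2 . \tag{5}
$$

Let $(TF)(g)=F(g(\cdot+1))$ be the shift by one mean spacing. The matrices at the fields $\pm b$ have correlation coefficient $\cos(2b/\sqrt N)$. By Mehler's formula, for bounded continuous $F$ the covariance of $F$ at $-b$ with $T^nF$ at $b$ tends to

$$
C_F(n,t)=\lim_N\operatorname{Cov}(F,e^{-tL}T^nF),\qquad t=2\rho^2b^2, \tag{6}
$$

where the right side is evaluated at zero field. The limit is taken along any sequence of $N$ for which the law of $g$ and all these covariances converge. By tightness, and Helly's theorem for the spectral measures of $L$ on $[0,\infty]$, every sequence contains such a subsequence. We show below that the limit law of $g$ is $T$-invariant.

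An *observable* is any real square-integrable function $F$ of the limiting $g$. The definition (6) extends to observables by continuity. We write

$$
C_F(t)=C_F(0,t),\qquad C_F(n,0)=\int_{-\pi}^{\pi}e^{inp}\,\sigma_F(\mathrm dp).
$$

The measure $\sigma_F$ is the power spectrum of $F$ in energy. The running average over $K$ consecutive spacings converges in mean square to $\mathbf EF$ precisely when $\sigma_F(\{0\})=0$. The running average over a field interval of length $b_*$ has variance $2b_*^{-2}\int_0^{b_*}(b_*-s)\,C_F(\rho^2s^2/2)\,\mathrm ds$. This tends to zero if $C_F(t)\to0$, and it is $O(1/b_*)$ if $C_F=O(b^{-2})$.

For rates of decay we use two classes of observables. A *window observable* is a bounded measurable function of the pairs $(x_k,\xi_k\xi_k^*)$ with $|x_k|\le\ell$, for some $\ell$, in the single-field case. A *smooth observable* is a function $f$ of finitely many matrices $g_j(\zeta)$, where $f$ and its first two derivatives are bounded and continuous on matrices with nonnegative imaginary part. In the single-field case we allow real $\zeta$ as well. Polynomials in the scattering matrix $(1+ig)(1-ig)^{-1}$ and its adjoint are then smooth; the conductance is an example.

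In the single-field case, let $F^0=\mathbf E[F\mid(x_k)]$ and $F^\perp=F-F^0$. These are the parts of $F$ due to the levels and to the eigenvectors. Put $Y_k=\xi_k\xi_k^*-1$. For smooth $F$, define the Hermitian matrix $\tilde\gamma$ so that $\tilde\gamma\cdot B$ is the derivative of $f$ when all its arguments move in the Hermitian direction $\rho B$. For window observables put $\tilde\gamma=0$. Set

$$
\alpha=\frac\beta2\lim_{M\to\infty}\mathbf E\Bigl[F\sum_{|x_k|\le M}Y_k\Bigr],\qquad \gamma=\mathbf E\tilde\gamma,\qquad A_F=\frac2\beta\bigl(|\alpha|^2+\pi^2|\gamma|^2\bigr). \tag{7}
$$

We shall prove the following three statements.

**(A)** *For $\beta=1,2,4$, every observable and every $t\ge0$,*

$$
0\le C_F(t)\le\int_{-\pi}^{\pi}e^{-t\omega(p)}\,\sigma_F(\mathrm dp),\qquad \omega(p)=|p|(2\pi-|p|). \tag{8}
$$

*For each $\beta$ there is an observable for which the ratio of $C_F(t)$ to the upper bound tends to one as $t\to\infty$.*

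**(B)** *For $\beta=1,2$, and in the single-field case for $\beta=4$, every observable satisfies $\sigma_F(\{0\})=0$ and $C_F(t)\to0$. For $\beta=1,2$, window and smooth observables satisfy $C_F=O(b^{-2})$. For $\beta=4$, window observables satisfy $C_F=O(b^{-2}\log b)$.*

**(C)** *Let $F$ be a window or smooth observable in the single-field case, with $\beta=1,2,4$. Then $\alpha$ exists and $C_F=C_{F^0}+C_{F^\perp}$. As $b\to\infty$, uniformly in the integer $n$,*

$$
C_{F^\perp}(n,t)=\frac{A_F}\pi\,\frac{\Gamma}{\Gamma^2+n^2}+o(\Gamma^{-1}),\qquad \Gamma=2\pi t=4\pi\rho^2b^2. \tag{9}
$$

*For $\beta=2$ the same formula holds for $C_F(n,t)$ itself. In particular,*

$$
\lim_{b\to\infty}b^2C_F(t)=\frac{|\alpha|^2+\pi^2|\gamma|^2}{4-E^2}\qquad(\beta=2). \tag{10}
$$

These statements have the following limits. (i) They concern Gaussian ensembles and energies inside the spectrum. (ii) For $\beta=4$ with several field offsets we prove only (A). (iii) For $\beta=1,4$ we do not determine the leading term of $C_{F^0}$. (iv) In the energy variable we need, and estimate, the variance of running averages; we do not rederive the pointwise inverse-square law of [2].

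We begin with the energy. Put $S_KF=\sum_{n=1}^KT^nF$ and define a seminorm by

$$
[F]^2=\limsup_{K\to\infty}K^{-1}\operatorname{Var}S_KF .
$$

At finite $N$, let $y_1,\dots,y_N$ be the pairs $(x_k,\xi_k)$ in random order. For $\beta\le2$, a symmetric square-integrable $f$, and any functions $f^{(k)}$ not depending on $y_k$, we have

$$
\operatorname{Var}f\le\sum_k\mathbf E|f-f^{(k)}|^2 . \tag{11}
$$

This is a continuous version of [10, Theorem 1.1 and Corollary 1.8]. We give the proof, which uses Oppenheim's induction [16].

Condition on all but $r\ge2$ of the points. For two of the free points $y,y'$, let $(Qu)(y)$ be the conditional mean of $u(y')$. We claim that the self-adjoint contraction $Q$ is nonpositive on functions of mean zero. For $r=2$ the joint law is $|x-x'|^\beta$ times a product measure. By Schoenberg's theorem, the kernel $|x-x'|^\beta$ is nonpositive on signed measures of total mass zero. Hence $Q$ has only one positive direction, that of the constants. For $r>2$, conditioning on a third free point and applying the induction hypothesis gives $Q\le Q^2$. The spectrum of $Q$ therefore lies in $[-1,0]\cup\{1\}$. The eigenvalue 1 is simple because the pair density is positive almost everywhere. This proves the claim.

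Now put $f_l=\mathbf E[f\mid y_1,\dots,y_l]$ and regard $f_l-f_{l-1}$ as a function $u(y_l)$. The claim gives $\|u(y_l)+u(y_{l+1})\|_2^2\le2\|u\|_2^2$. The scalar product of this sum with $f_{l+1}-f_{l-1}$ is $2\|u\|_2^2$. Hence $\|f_{l+1}-f_{l-1}\|_2^2\ge2\|u\|_2^2$, so the martingale increments have nondecreasing norms. Thus $\operatorname{Var}f\le N\|f-f_{N-1}\|_2^2$, which implies Eq. (11).

In the single-field limit, let $\Delta_kF$ be $F$ minus its value after level $k$ is removed. Then

$$
\operatorname{Var}F\le\mathbf E\sum_k|\Delta_kF|^2\quad(\beta\le2),\qquad \operatorname{Var}F^\perp\le\mathbf E\sum_k|\Delta_kF|^2\quad(\text{all }\beta). \tag{12}
$$

For continuous window observables, the first inequality is the limit of Eq. (11) and the second is the Efron–Stein inequality for the marks. Measurable window observables follow by approximation in $L^2$, simultaneously for the configuration and for the configurations with one level removed. Observables built from the sum (4) follow by truncating that sum. Their increments are dominated by a multiple of the square-summable sequence $(1+|\xi_k|^2)/(1+|x_k|)$.

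For a window observable, removing one level changes only a bounded number of terms of $S_KF$, and only $O(K)$ levels matter on average. Hence $[F]<\infty$ for $\beta\le2$, and $[F^\perp]<\infty$ for all $\beta$.

For $\beta=4$ we estimate $F^0$ separately. The correlation functions of $\mathrm{Sine}_4$ are Pfaffians whose entries are $\sin(2\pi x)/(2\pi x)$, its derivative, and its integral from zero, taken at level differences [14]. For two windows at distance $n$, the block connecting them is a matrix of rank one plus $O(1/n)$. A connecting block of rank one does not contribute to the Pfaffian, because only its minors of even order enter. Multiply the $O(1/n)$ part by a complex parameter of modulus at most $n$. Hadamard's inequality and Schwarz's lemma then show that the joint correlation function of $r$ levels factorizes between the windows up to $n^{-1}(cr)^{r/2}$, for some constant $c$.

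By inclusion and exclusion, $F^0$ is a sum over subsets of the levels in its window, and a subset of size $r$ has a coefficient of modulus at most $2^r\sup|F|$. Therefore

$$
|\operatorname{Cov}(F^0,T^nF^0)|\lesssim\frac1n\sum_r\frac{(8\ell)^r(cr)^{r/2}}{r!}\lesssim\frac1n , \tag{13}
$$

and $\operatorname{Var}S_KF=O(K\log K)$. Window observables are dense, so $T$ is ergodic in the single-field case for all three values of $\beta$.

Smooth observables depend on distant levels through a Hilbert transform. Let $W_i$ be the sum of $1+|\xi_k|^8$ over the levels with $i\le x_k<i+1$. For random coefficients $c_1,\dots,c_K$ and $M\ge0$, put

$$
\mathcal H_i=\sum_{1\le n\le K,\ |i-n|>M}\frac{c_n}{i-n}.
$$

Uniformly in $M$, and also for any other nonnegative weights $W_i$,

$$
\sum_i\mathbf E\,W_i|\mathcal H_i|^2\lesssim K\sup_i\|W_i\|_2\,\sup_n\|c_n\|_4^2 . \tag{14}
$$

For $|i|\le2K$ this follows from the Cauchy–Schwarz inequality and the uniform boundedness of truncated Hilbert transforms on $\ell^4$. For $|i|>2K$ it follows from $\|\mathcal H_i\|_4\lesssim K\sup_n\|c_n\|_4/|i|$.

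Let $h(x)=x/(1+x^2)$. For a smooth single-field observable, Taylor's formula and Eq. (4) give

$$
\Delta_kF=h(x_k)\,\tilde\gamma\cdot\xi_k\xi_k^*+O\Bigl(\frac{1+|\xi_k|^4}{1+x_k^2}\Bigr). \tag{15}
$$

For bounded $x_k$ this uses only the boundedness of $f$ and $\tilde\gamma$, so real $\zeta$ cause no difficulty. Insert Eq. (15) into Eq. (12) for $S_KF$. The error has a summable kernel, and the main term is controlled by Eq. (14). Thus again $[F]<\infty$ for $\beta\le2$, and $[F^\perp]<\infty$ for all $\beta$.

We shall also need to approximate such an $F$ by window observables. Let $F_M$ be obtained by dropping the levels with $|x_k|>M$ from Eq. (4), and write

$$
F=F_M+Z_M+R_M,\qquad Z_M=\sum_{|x_k|>M}\frac{\gamma\cdot\xi_k\xi_k^*}{x_k},
$$

with the sum taken symmetrically. We claim that, as $M\to\infty$,

$$
[R_M]\to0\quad(\beta\le2),\qquad [R_M^\perp]\to0\quad(\text{all }\beta). \tag{16}
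$$

Let $\delta_M$ be the minimum of 1 and the largest norm of the dropped sums. Independence of the marks and the bound on the number variance give $\mathbf E\delta_M^2\lesssim1/M$. Taylor's formula yields

$$
\Delta_kR_M=\begin{cases}O\bigl(\delta_M(1+|\xi_k|^2)/(1+|x_k|)\bigr),&|x_k|\le M,\\[2pt] (\tilde\gamma-\gamma)\cdot\xi_k\xi_k^*/x_k+O\bigl((1+|\xi_k|^4)/x_k^2\bigr),&|x_k|>M.\end{cases} \tag{17}
$$

By Minkowski's inequality, the $O$-terms contribute $O(M^{-1/4}\log M)$ to the seminorms in Eq. (16). Rounding $x_k$ to an integer contributes $O(1/M)$.

What remains is the left side of Eq. (14), divided by $K$, with $c_n=T^n\tilde\gamma-\gamma$. By Eq. (14), the part where $W_i$ exceeds a large constant is small uniformly in $K$ and $M$. For the rest we use Parseval's identity. The multiplier of the truncated Hilbert transform is $O(\min\{1,1/(M|p|)\})$, so

$$
\limsup_KK^{-1}\sum_i\mathbf E|\mathcal H_i|^2\lesssim\int\min\{1,(Mp)^{-2}\}\,\sigma_{\tilde\gamma}(\mathrm dp),
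$$

where the power spectra of the components of $\tilde\gamma$ are summed. The right side tends to zero because $T$ is ergodic. This proves Eq. (16).

In Eq. (7) we may replace $FY_k$ by $(\Delta_kF)Y_k$, since $Y_k$ has mean zero. By Eq. (15) and the oddness of $h$, the levels with $M<|x_k|\le M'$ contribute $O(M^{-1/2})$. Hence $\alpha$ exists. The first line of Eq. (17) shows that the matrices $\alpha$ of $F_M$ and of $F$ differ by $O(M^{-1/2}\log M)$.

To complete the energy estimates, we show that $[F]<\infty$ for smooth observables with several field offsets, when $\beta\le2$. We work at finite $N$ and fixed $K$ in the eigenbasis of $H$. There $H$ is a diagonal matrix $\Lambda$, while $V$ and $w$ remain independent Gaussians. For one of the arguments $g_j(\zeta)$ of $f$, put

$$
X=b_jN^{-1/2}V,\qquad z_n=E+d(\zeta+n),\qquad G_n=(\Lambda+X-z_n)^{-1}.
$$

In the sums below, levels outside a fixed neighborhood of $E$ contribute $O(K^2/N)$ and can be ignored.

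First, the Gaussian Poincaré inequality bounds the mean of $\operatorname{Var}(S_KF\mid\Lambda)$ by the means of finitely many terms

$$
N^{-1}\Bigl|\sum_nG_nwc_n\Bigr|^2,\qquad N^{-2}\Bigl|\sum_nG_nwc_nw^*G_n\Bigr|^2,
$$

and of their counterparts with $G_n^*$. Here the $c_n$ are bounded matrices. Expanded in the eigenvectors of $\Lambda+X$, the first term has mean $O(K)$ by Eq. (14). By the resolvent identity, the second is at most a constant times

$$
\sum_{n,n'}\frac{|g_j(\zeta+n')-g_j(\zeta+n)^*|^2}{1+|n-n'|^2},
$$

which has mean $O(K)$ by Eq. (3).

Second, we apply Eq. (11) to $\mathbf E[S_KF\mid\Lambda]$. Let a superscript $(k)$ indicate deletion of the index $k$. Let $w_k$ be row $k$ of $w$, and $X_k$ row $k$ of $X$ without its diagonal entry. With $y(z)=w_k-X_kG^{(k)}(z)w^{(k)}$ and $\Sigma=X_{kk}-X_kG^{(k)}X_k^*$, Schur's formula at $z=z_n$ reads

$$
g_j-g_j^{(k)}=G_{kk}\,y(\bar z)^*y(z),\qquad G_{kk}=\frac{1-\Sigma G_{kk}}{d\,(x_k-n-\zeta)}.
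$$

Put $\theta=(1+|x_k-n|)^{-1}$. We write $O(\theta^a)$ for a quantity whose conditional $L^q$ norm given $\Lambda$ is, for each $q$, at most $\Theta_n\theta^a$, where $\Theta_n$ has bounded moments and does not depend on $k$.

Interlacing gives $|\operatorname{tr}G-\operatorname{tr}G^{(k)}|\lesssim N$, and $|G^{(k)}|^2=\operatorname{Im}\operatorname{tr}G^{(k)}/\operatorname{Im}z$. With the local law, these relations show that $N\Sigma$ and $\sqrt N\,y$ are $O(1)$. Starting from $|G_{kk}|\lesssim N$ and using the formula for $G_{kk}$ twice, we find $G_{kk}/N=\rho h(x_k-n)+O(\theta^2)$. The average of $Ny(\bar z)^*y(z)$ over $w_k$ and $X_k$ is $1+\rho b_j^2\,\partial_\zeta g_j^{(k)}$.

Now expand $f$ about $g^{(k)}$, which does not depend on $w_k$ or $X_k$, and average over these rows. In the resulting coefficient of $h(x_k-n)$, replace $g^{(k)}$ and its derivative by $g$ and its derivative. By Schur's and Cauchy's formulas this changes the coefficient by $O(\theta)$. We obtain

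$$
\mathbf E[T^nF-(T^nF)^{(k)}\mid\Lambda]=h(x_k-n)\,c_n+O(\theta^2),
$$

where the $c_n$ do not depend on $k$ and are bounded in $L^4$. Equations (11) and (14) bound the variance of $\mathbf E[S_KF\mid\Lambda]$ by $O(K)$. Hence $[F]<\infty$.

We now come to the field. Let $v$ be an auxiliary standard vector of dimension $N$, and consider the flow

$$
\dot H_s=d\,(v_sv_s^*-1),\qquad \dot v_s=-\frac1{2\rho}H_sv_s , \tag{18}
$$

with all other variables fixed. Along it, the logarithm of the density, $-\beta N\operatorname{tr}H^2/4-\beta|v|^2/2$, changes at the rate $\beta\operatorname{tr}H/(2\rho)$. Gronwall's inequality therefore excludes blow-up. The divergence of the vector field is $-\beta\operatorname{tr}H/(2\rho)$. By Liouville's theorem, the flow preserves the joint Gaussian law of $H$ and $v$ exactly.

Composition with the flow is thus a unitary group $e^{isD}$. If $P$ does not depend on $v$, then $iDP=d\,\nabla_HP\cdot(vv^*-1)$. Equations (1) and (5) give

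$$
\langle P,DP\rangle=0,\qquad \|DP\|_2^2=\langle P,LP\rangle . \tag{19}
$$

By closure these identities hold on the form domain of $L$.

The second property of the flow is that, at time one, it acts on the Green functions as the shift $T$. Let $X$ be an independent member of the ensemble multiplied by a constant of order $N^{-1/2}$ or smaller. Let $z=E+d\zeta$, with $\zeta$ in a compact subset of the upper half-plane. We claim that

$$
w^*(H_1+X-z+d)^{-1}w-w^*(H_0+X-z)^{-1}w\longrightarrow0\quad\text{in probability.} \tag{20}
$$

To prove this, put $u=v_s/\sqrt N$, $z_s=z-sd$, $G=(H_s+X-z_s)^{-1}$ and $\kappa=u^*Gu$. The last quantity is a scalar also for $\beta=4$. We have $\dot G=-\rho^{-1}Guu^*G$. Substituting $H_s=G^{-1}+z_s-X$ in the equation for $u$ gives the Riccati equation

$$
\rho\dot\kappa=-\kappa^2-z_s\kappa-|u|^2+\tfrac12u^*(XG+GX)u .
$$

Define $\Psi$ by $\Psi(0)=1$ and $\rho\dot\Psi=(\kappa+z_s/2)\Psi$. Since $\pi^2\rho^2=1-E^2/4$, differentiation yields

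$$
\begin{aligned}
&\ddot\Psi=-(\pi^2+e_s)\Psi,\\
&\rho^2e_s=|u|^2-1+\tfrac14(E^2-z_s^2)+\tfrac12\rho d-\tfrac12u^*(XG+GX)u,\\
&\frac{\mathrm d}{\mathrm ds}(\Psi\,w^*Gu)=-\frac{\Psi}{2\rho}\,w^*(1-GX)u,\\
&\frac{\mathrm d}{\mathrm ds}(\Psi\,u^*Gw)=-\frac{\Psi}{2\rho}\,u^*(1-XG)w .
\end{aligned} \tag{21}
$$

Because the flow preserves the measure, $u$, $w$, $H_s$ and $X$ are independent Gaussians at each fixed $s$. In every $L^q$, the operator norm of $X$ is $O(N^{-1/2})$. By the local law, $|G|=O(N)$ and the trace norm of $G$ is $O(N\log N)$. Integrating over $u$ and $w$, we find, uniformly for $0\le s\le1$,

$$
\mathbf E|e_s|\lesssim N^{-1/2}\log N,\qquad \mathbf E|w^*(1-GX)u|^2+\mathbf E|u^*(1-XG)w|^2\lesssim N^{-1}.
$$

At $s=0$, the quantities $\kappa$, $w^*Gu$ and $u^*Gw$ are tight. So is $1/\operatorname{Im}\kappa$, by Eq. (4) with one channel. Put $c=(\kappa(0)+z/2)/(\pi\rho)$. Gronwall's inequality shows that $\Psi$ differs from

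$$
\Psi_0(s)=\cos\pi s+c\sin\pi s
$$

by $o(1)$, uniformly on $[0,1]$ and in probability. In the same sense, $\Psi w^*Gu$ and $\Psi u^*Gw$ are constant up to $o(1)$. Moreover, $|\Psi_0|\ge\operatorname{Im}c/\sqrt{1+|c|^2}$. The difference in Eq. (20) is therefore

$$
-\frac1\rho\int_0^1w^*Gu\;u^*Gw\,\mathrm ds=-\frac1\rho\,(w^*Gu\;u^*Gw)\big|_{s=0}\int_0^1\frac{\mathrm ds}{\Psi_0(s)^2}+o(1).
$$

The last integral vanishes, because its integrand is the derivative of $\sin(\pi s)/(\pi\Psi_0(s))$. This proves Eq. (20).

Let $F$ be bounded and continuous, and put $f_{n,t}=e^{-tL}T^nF$. By Mehler's formula, $f_{n,t}$ is obtained by replacing $H$ with $rH+\sqrt{1-r^2}\,H'$, where $r=1-O(1/N)$, and averaging over $H'$. After a factor $r$ is extracted, all resolvents involved have the form treated in Eq. (20). The shift in $\zeta$ becomes $r$ instead of 1, which is immaterial by tightness. Tightness also turns the pointwise convergence in Eq. (20) into locally uniform convergence. Hence

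$$
\|e^{iD}f_{n,t}-f_{n+1,t}\|_2\longrightarrow0 . \tag{22}
$$

At $t=0$ this proves that the limit law is $T$-invariant.

We can now prove the inequality in (A). Subtract from $F$ its limiting mean. By Eq. (22) and unitarity, $\langle f_{n,t},f_{n',t'}\rangle\to C_F(n'-n,t+t')$. Thus $C_F$ is a bounded positive definite function on the semigroup $\mathbb Z\times[0,\infty)$. Such a function is a mixture of bounded semicharacters with respect to a unique positive measure [17, Chapter 4]:

$$
C_F(n,t)=\int e^{inp-t\nu}\,\mu_F(\mathrm dp,\mathrm d\nu),\qquad 0\le\nu\le\infty. \tag{23}
$$

The marginal of $\mu_F$ in $p$ is $\sigma_F$.

Let $P$ be a finite linear combination of the $f_{n,t}$ with $t>0$, and let $\hat P(p,\nu)$ be the same combination of the functions $e^{inp-t\nu}$. For real $\tau$, Eq. (19) gives

$$
\langle P,LP\rangle+\tau^2\|P\|_2^2=\|(D+\tau)P\|_2^2\ge\bigl\langle P,\operatorname{dist}(D+\tau,2\pi\mathbb Z)^2P\bigr\rangle .
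$$

The operator on the right is a continuous function of $e^{iD}$, so Eq. (22) determines the limit of the right side. The left side converges because Laplace transforms of bounded measures converge together with their derivatives at $t>0$. We obtain

$$
\int|\hat P|^2\bigl[\nu+\tau^2-\operatorname{dist}(p+\tau,2\pi\mathbb Z)^2\bigr]\,\mathrm d\mu_F\ge0 .
$$

Replace $\hat P$ by $e^{-\nu}\hat P$ and apply the Stone–Weierstrass theorem. It follows that, for every $\tau$, the bracket is nonnegative on the support of $\mu_F$. At a point of the support choose $\tau=\pm\pi-p$, with the sign of $p$. The result is

$$
\nu\ge\pi^2-(\pi-|p|)^2=\omega(p). \tag{24}
$$

Equations (23) and (24) pass to all observables by $L^2$ approximation, and Eq. (8) follows.

Statement (B) is now immediate. We have $\operatorname{Var}S_KF\gtrsim K^2\sigma_F([-1/K,1/K])$ and $\omega(p)\ge\pi|p|$. Therefore Eq. (8) gives

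$$
\|F\|_*:=\limsup_{t\to\infty}\bigl(tC_F(t)\bigr)^{1/2}\lesssim[F], \tag{25}
$$

with a universal constant. In the same way, $\operatorname{Var}S_KF=O(K\log K)$ gives $C_F(t)=O(t^{-1}\log t)$. This proves the rates. In all cases listed in (B), we have $\sigma_F(\{0\})=0$ on a dense set of observables and hence for every observable. Dominated convergence in Eq. (8) then gives $C_F(t)\to0$.

It remains to find the leading term in the single-field case. By joint convergence and the moment bounds, Eq. (6) also holds for continuous window observables and for polynomials in $g(\zeta)$ with $\operatorname{Im}\zeta>0$. The semigroup $e^{-tL}$ preserves functions of the eigenvalues. Hence $\mu_F=\mu_{F^0}+\mu_{F^\perp}$, first for continuous window observables and then for all. The Cauchy–Schwarz inequality gives, uniformly in $n$,

$$
|C_F(n,t)-C_{F'}(n,t)|\le C_{F-F'}(t)^{1/2}\bigl(C_F(t)^{1/2}+C_{F'}(t)^{1/2}\bigr). \tag{26}
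$$

We may therefore approximate $F^\perp$ in the seminorm $\|\cdot\|_*$. We shall use the linear observables $Y[\phi]=\sum_k\phi(x_k)\cdot Y_k$, where $\phi$ takes Hermitian values.

Let $F$ be a window observable, and let $\chi_M=1_{[-M,M]}/(2M)$ for integer $M>\ell$. We show in three steps that

$$
\|F^\perp-Y[\alpha\chi_M]\|_*\longrightarrow0\qquad(M\to\infty). \tag{27}
$$

Let $n_M$ be the number of levels in $[-M,M]$. Let $\Pi_M$ average over all orthogonal, unitary or symplectic rotations of their eigenvectors. It acts on the marks by the same rotations.

First, we replace $F^\perp$ by $\Pi_MF^\perp$. A rotation with generator $B$ changes $H$ at a rate of norm at most $2Md|B|$. The groups $SO(n)$, $U(n)$ and $Sp(n)$, with this metric, satisfy a Poincaré inequality with a constant independent of $n$. For $\beta=1$ the group $SO(n)$ suffices, since $H$ does not depend on the signs of its eigenvectors. By Eq. (5), every function $P$ of $(H,w)$ in the form domain thus satisfies

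$$
\|P-\Pi_MP\|_2^2\lesssim M^2\langle P,LP\rangle .
$$

For $R=F^\perp-\Pi_MF^\perp$, the choice $P=(L+\epsilon)^{-1}R$ gives $\langle R,(L+\epsilon)^{-1}R\rangle\lesssim M^2\|R\|_2^2$. We pass to the limit for continuous $F$, then to measurable $F$, and finally let $\epsilon\to0$. The result is $\int\nu^{-1}\mathrm d\mu_R<\infty$. Dominated convergence in Eq. (23) gives $\|R\|_*=0$.

Second, we linearize $\Pi_MF^\perp$. If a square-integrable $R$ depends only on the marked levels in $[-M,M]$ and $R^0=0$, then $R$ and $T^nR$ are uncorrelated for $|n|>2M$. Thus

$$
\|R\|_*^2\lesssim[R]^2\le(4M+1)\|R\|_2^2 . \tag{28}
$$

For given levels, expand $F^\perp$ in Hermite polynomials of the marks. Since $F$ depends on each mark only through $\xi_k\xi_k^*$,

$$
F^\perp=\sum_{|x_k|\le\ell}a_k\cdot Y_k+F_{\ge4},\qquad a_k=\frac\beta2\mathbf E[FY_k\mid(x_l)],
$$

where $F_{\ge4}$ contains only orders four and higher. The matrix $a=\sum_ka_k$ satisfies $|a|^2\lesssim n_\ell$ and $\mathbf Ea=\alpha$. The average $\Pi_M$ turns the first sum into $n_M^{-1}\,a\cdot\sum_{|x_k|\le M}Y_k$.

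By Mehler's formula, the conditional correlation coefficient of $F_{\ge4}$ with its rotated copy is at most the fourth power of the norm of the $n_\ell\times n_\ell$ block of the rotation. The group average of that power is $O(n_\ell^4/n_M^2)$. On the event $n_M\ge M$, the conditional second moment of

$$
\Pi_MF^\perp-\frac1{2M}\,a\cdot\sum_{|x_k|\le M}Y_k
$$

is therefore $O\bigl(n_\ell^4M^{-2}+n_\ell(n_M-2M)^2M^{-3}\bigr)$. On the complementary event, which has probability $O(M^{-2}\log M)$, it is bounded. Since $n_M/M\to2$ in every $L^q$, the squared $L^2$ norm of this difference is $o(1/M)$. By Eq. (28) the difference is negligible.

Third, we replace $a$ by $\alpha$. Let $R=(2M)^{-1}(a-\alpha)\cdot\sum_{|x_k|\le M}Y_k$. For $|n|\le2M$, the windows of $R$ and $T^nR$ share $2M-|n|$ levels, up to an error of $L^2$ norm $O(\sqrt{\log M})$. Summing the covariances with the help of Eq. (1), we get

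$$
[R]^2=\frac2\beta\,\mathbf E\Bigl|\frac{S_{2M}a}{2M}-\alpha\Bigr|^2+O\Bigl(\frac{\sqrt{\log M}}M\Bigr).
$$

This tends to zero because $T$ is ergodic. Equation (27) is proved.

For smooth $F$ we combine Eq. (16) with Eq. (27) for $F_M$, recalling that the matrix $\alpha$ of $F_M$ tends to that of $F$. For both classes of observables, $\|F^\perp-Y[\phi]\|_*$ then becomes arbitrarily small for

$$
\phi(x)=\alpha\chi_{M'}(x)+\gamma\,\frac{1_{|x|>M}}x,
$$

if first $M$ and then $M'\ge M$ are taken large. With $\hat\phi(p)=\int\phi(x)e^{-ipx}\mathrm dx$, Eq. (1) gives

$$
\sigma_{Y[\phi]}(\mathrm dp)=\frac2\beta\sum_{l\in\mathbb Z}|\hat\phi(p+2\pi l)|^2\,\frac{\mathrm dp}{2\pi}. \tag{29}
$$

Here $\hat\phi(p)\to\alpha\mp i\pi\gamma$ as $p\to\pm0$. The terms with $l\ne0$ sum to $O(M^{-2})$, because $\phi$ has total variation $O(1/M)$. Compare $\phi$ with

$$
\phi_\eta(x)=\frac{\alpha\eta/\pi+\gamma x}{x^2+\eta^2},\qquad \hat\phi_\eta(p)=(\alpha-i\pi\gamma\operatorname{sgn}p)\,e^{-\eta|p|},
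$$

where $\eta=\epsilon t$ and $\epsilon>0$ is fixed. Equations (8) and (29) yield

$$
\limsup_{t\to\infty}\,t\,C_{Y[\phi-\phi_{\epsilon t}]}(t)\lesssim M^{-2}+\epsilon^2 . \tag{30}
$$

For $Y[\phi_\eta]$ the bound (24) is almost an equality. To see this, put $B=\gamma-i\alpha/\pi$ and $P_\eta=\rho^{-1}\operatorname{Re}\operatorname{tr}Bg(i\eta)$, so that $P_\eta^\perp=Y[\phi_\eta]$. At finite $N$, the gradient of $P_\eta$ is the Hermitian part of $-\rho^{-1}GwBw^*G$, with $G=(H-E-id\eta)^{-1}$. Writing $g$ and $g'$ for the values at $i\eta$, we find

$$
d^2|\nabla_HP_\eta|^2=\frac1{2\rho^2}\Bigl[\eta^{-2}\operatorname{tr}\bigl(B\,(\operatorname{Im}g)\,B^*\operatorname{Im}g\bigr)+\operatorname{Re}\operatorname{tr}(Bg'Bg')\Bigr].
$$

By Eq. (3) and Cauchy's formula, $\operatorname{Im}g\to\pi\rho$ and $\eta g'\to0$ in $L^2$ when $N\to\infty$ and then $\eta\to\infty$. Equation (5) and lower semicontinuity of the first moment give

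$$
\int\nu\,\mathrm d\mu_{Y[\phi_\eta]}\le\liminf_N\langle P_\eta,LP_\eta\rangle=\frac{A_F+o(1)}{2\eta^2}.
$$

On the other hand, Eq. (29) gives $\int\omega\,\mathrm d\sigma_{Y[\phi_\eta]}=(A_F+o(1))/(2\eta^2)$. The nonnegative function $\nu-\omega(p)$ therefore has integral $o(\eta^{-2})$. Replacing $\nu$ by $\omega(p)$ in Eq. (23) causes an error $o(t\eta^{-2})=o(1/t)$, so that

$$
C_{Y[\phi_\eta]}(n,t)=\frac{A_F}\pi\,\frac{\Gamma+2\eta}{(\Gamma+2\eta)^2+n^2}+o(1/t)
$$

uniformly in $n$. Use Eqs. (26) and (30), and let $M\to\infty$ and $\epsilon\to0$. This proves Eq. (9).

By Eq. (28), the result extends to all square-integrable functions of the marked levels in a window. For one channel and $F=Y[1_{[0,1)}]$ we have $A_F=2/\beta$ and $\sigma_F(\mathrm dp)=\mathrm dp/(\pi\beta)$. Both $C_F(t)$ and the upper bound in Eq. (8) are then asymptotic to $1/(\beta\pi^2t)$. This completes the proof of (A).

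Finally, let $\beta=2$. We must show that $\|F^0\|_*=0$. The levels at the two times in Eq. (6) form a determinantal process with the extended Hermite kernel [18]. In our units, and after conjugation, its off-diagonal blocks are

$$
\pm d\sum_l e^{-t|l-N|/(N\rho^2)}\,\varphi_l(E+dx)\,\varphi_l(E+dx').
$$

Here the $\varphi_l$ are the normalized oscillator functions, and the sum runs over $l<N$ in one block and over $l\ge N$ in the other. For small fixed $\delta>0$, the Plancherel–Rotach asymptotics show that the $\varphi_l$ with $l\ge(1-\delta)N$ are uniformly bounded near $E$. Also $\sum_{l<N}\varphi_l^2\lesssim N$. Hence both blocks are $O(1/t)$ as $N\to\infty$.

Multiply these blocks by a complex parameter of modulus at most $t$. The determinants are even in this parameter, so the argument leading to Eq. (13) gives $C_{F^0}(t)=O(t^{-2})$ for continuous window observables. The constant depends on $F$ only through $\ell$ and $\sup|F|$, and the bound extends to all window observables.

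For smooth $F$, write $F^0=F_M^0+Z_M^0+R_M^0$. The first term has just been treated, and the last is controlled by Eq. (16). The middle term is $\operatorname{tr}\gamma\,\sum_{|x_k|>M}x_k^{-1}$. The structure factor of $\mathrm{Sine}_2$ is $\min\{|p|/(2\pi),1\}$ [14], so this term has spectral density $O(|p|+M^{-2})$. Thus $\|Z_M^0\|_*=O(1/M)$. Letting $M\to\infty$ gives $\|F^0\|_*=0$ and completes the proof of (C).

To summarize, in the bulk of the three Gaussian ensembles the field autocorrelation function of every observable is bounded in terms of its power spectrum in energy, and the bound is asymptotically attained. Ergodicity follows for all square-integrable observables, with a restriction to one field value in the symplectic case. For single-field window and smooth observables, the eigenvectors contribute a Lorentzian whose width does not depend on the observable and whose weight is given by Eq. (7). In the unitary ensemble this contribution is the entire term of order $b^{-2}$.
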